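# On missing information and asymptotic equivalence in functional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when an incomplete record of each subject is asymptotically as informative, in Le Cam's sense, as the complete observation. The record may come from any known mechanism applied independently to every subject. For regular models indexed by an ellipsoid with squared semi-axes $O(k^{-3})$, the Le Cam distance is bounded above and below by one explicit functional of the missing Fisher information. The bounds agree up to constants, a factor of two in the radius of the ellipsoid, and an additive error $O(n^{-1/28})$. This gives a necessary and sufficient condition for asymptotic equivalence at all radii.

The result covers functional regression with a periodic Sobolev weight function, a smooth response density, and any known square-integrable predictor distribution of bounded kurtosis, with no condition on its eigenvalues or eigenfunctions. For Gaussian predictors and errors, under polynomial covariance decay, we deduce how many adaptively placed measurements, basis coefficients or bits per curve are necessary and sufficient. A non-Gaussian example shows that the covariance does not determine the answer.

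*AMS subject classification:* 62B15; 62G08; 62R10

*Keywords:* Functional data analysis; Le Cam distance; Measurement error; Missing information

## 1. Introduction

Much of the theory of functional data analysis is written for samples of whole curves. What reaches the statistician is a record of each curve: noisy values at finitely many points, a fragment, a list of basis coefficients, or a compressed file. It is therefore important to know which records allow the theory for whole curves to be used.

The question has been studied most closely for the regression model

$$Y_i=\int_0^1X_i(t)f(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Li and Hsing [12] pointed out that the earlier theory depended on complete observation of the $X_i$. They obtained rates for a two-stage penalized estimator when each curve is measured with error at $J$ equally spaced points. Further rates were given by Crambes et al. [6], Zhou et al. [23] and Sphabmixay [18]. Yan and Yao [20] established minimax rates under random sampling; see also [21] and the work of Cai and Li discussed there. Each of these results concerns a particular way of recording the curves and a particular loss.

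The goal here is a result for all ways of recording and all bounded losses. The appropriate measure is Le Cam's distance [10] between the recorded and the complete experiment. When it tends to zero, every estimator, test or confidence set based on complete data has a counterpart based on the records, with asymptotically the same distribution.

Asymptotic equivalence in nonparametric problems goes back to Brown and Low [3] and Nussbaum [14]. Meister [13] proved that (1), with complete curves, is equivalent to a white noise inverse problem. Sharp orders of the distance are known for density estimation against white noise [17], and for samples of different sizes [1]. Arbitrary losses of information have been studied in local asymptotic theory, where Le Cam and Yang [11] showed that they preserve asymptotic normality. The Fisher information that disappears is the missing information of Orchard and Woodbury [15]. Its relation to sufficiency is delicate even for one parameter [8,16]. For an unknown function it is an operator, and one must find out in what sense it has to be small.

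We show that the answer is the functional (4) below. It controls the global distance from both sides, with constants that do not depend on the recording mechanism. The mechanism may be nonlinear, may depend on the response, and may degrade the response as well as the curve. No regularity, identifiability or preliminary estimator is assumed for the recorded model. All assumptions concern the complete model. To our knowledge, no criterion of this generality has been published.

Section 2 states the assumptions and the main results. Section 3 evaluates the criterion for several recording schemes. The proofs and lemmas are in Section 4.

## 2. Assumptions and main results

### 2.1. Model assumptions and the missing information

Let $\mathbb H$ be a real separable Hilbert space, and let $\mathbb B_R$ be its closed ball of radius $R$ about zero. Let

$$\|h\|_T^2=\sum_k\mu_k\langle h,e_k\rangle_{\mathbb H}^2,\qquad \mu_1\ge\mu_2\ge\dots>0,$$

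where $(e_k)$ is a finite or infinite orthonormal sequence. In regression, $\|\cdot\|_{\mathbb H}$ will measure roughness and $\|\cdot\|_T$ will be the prediction norm.

The complete observation $U$ on one subject has law $P_f$, $f\in\mathbb H$, with positive density $p_f$. All sample spaces are standard Borel. Given $R$, we assume that there is a constant $L\ge1$ such that the following hold for all $f,g\in\mathbb B_R$.

**(A1)** There is a linear map $h\mapsto s_g(h)$, the score, with $E_gs_g(h)=0$ and

$$L^{-1}\|h\|_T\le\|s_g(h)\|_{L^2(P_g)}\le\|s_g(h)\|_{L^4(P_g)}\le L\|h\|_T,\qquad h\in\mathbb H.$$

**(A2)** $\big\|\sqrt{p_f/p_g}-1-\tfrac12s_g(f-g)\big\|_{L^2(P_g)}\le L\|f-g\|_T^2$.

**(A3)** Some measure $\nu$ satisfies $\nu\le P_{g+t(f-g)}$ for all $t\in[0,1]$, and

$$\int|\log(p_f/p_g)|\,d\nu\ge L^{-1}\|f-g\|_T.$$

**(A4)** $\mu_k\le Lk^{-3}$ for all $k$.

Conditions (A1) and (A2) are a quantitative form of differentiability in quadratic mean. Condition (A3) says that two laws can be told apart on the part common to all the laws between them.

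A *recording* is any Markov kernel $\Pi$, free of $f$, that turns $U$ into a record $O$. It may depend on $n$, and it is applied independently to the $n$ subjects. Write $Q_f=P_f\Pi$, and let

$$\mathcal E_n=(P_f^n:f\in\mathbb B_R),\qquad\mathcal F_n=(Q_f^n:f\in\mathbb B_R).$$

Since $\mathcal F_n$ can be generated from $\mathcal E_n$, their Le Cam distance equals the deficiency

$$\Delta_n(R)=\delta(\mathcal F_n,\mathcal E_n)=\inf_{\mathsf K}\sup_{f\in\mathbb B_R}\mathrm{TV}(Q_f^n\mathsf K,P_f^n). \tag{2}$$

Here $\mathsf K$ ranges over Markov kernels acting on the whole sample, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

The missing information at $g$ is the quadratic form

$$M_g(h)=E_g\mathrm{Var}_g\{s_g(h)\mid O\}. \tag{3}$$

Define

$$\psi_n(M)^2=\sup\frac{\sum_{j=1}^dM(h_j)^2}{1+n^{-1}\sum_{j=1}^d\|h_j\|_{\mathbb H}^2},\qquad\Psi_n(R)=\sup_{g\in\mathbb B_R}\psi_n(M_g). \tag{4}$$

The first supremum is over all $d\ge1$ and all $h_1,\dots,h_d\in\mathbb H$ that are orthonormal for $\|\cdot\|_T$.

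### 2.2. Theoretical results

**Theorem 1.** *Assume (A1)–(A4). There are positive constants $c$ and $C$, depending only on $R$ and $L$, such that for every $n$ and every recording,*

$$c\min\{1,\Psi_n(R/2)\}-Cn^{-1/28}\le\Delta_n(R)\le C\Psi_n(R)+Cn^{-1/28}. \tag{5}$$

*In particular, suppose that the assumptions hold for every $R$. Then, for any sequence of recordings, $\Delta_n(R)\to0$ for all $R$ if and only if $\Psi_n(R)\to0$ for all $R$.*

The numerator in (4) shows that losses in orthogonal directions add in squares. The denominator discounts directions so rough that the parameter can hardly vary along them. We do not claim that the exponent in (A4) or the remainder in (5) is best possible.

We now return to functional regression. Let $\mathbb H=W^m_{2,\mathrm{per}}$ be the periodic Sobolev space on $[0,1]$ of integer order $m\ge1$, with $\|h\|_{\mathbb H}^2=\int h^2+\int(h^{(m)})^2$. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and put $\|h\|_T^2=E\langle X,h\rangle^2$. The law of $X$ does not depend on $f$, and for some $\kappa<\infty$,

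$$E\|X\|_{L^2}^2\le\kappa,\qquad E\langle X,h\rangle^4\le\kappa\|h\|_T^4\quad\text{for all }h. \tag{6}$$

The second inequality is the usual kurtosis condition [4,20].

Given $X$, the response has density $\pi(y,u)$, $u=\langle X,f\rangle$, with respect to a $\sigma$-finite measure $dy$. We assume that $\pi>0$, that distinct values of $u$ give distinct laws, and that $\pi$ is twice continuously differentiable in $u$. With $\zeta=\partial_u\log\pi$, we also assume

$$\int\zeta^2\pi\,dy>0\ \text{ for every }u,\qquad\sup_u\int\{\zeta^4\pi+(\partial_u^2\sqrt\pi)^2\}\,dy<\infty. \tag{7}$$

This includes (1) with normal, logistic or Student errors, and logistic regression with a binary response.

**Theorem 2.** *Under these assumptions, the conclusions of Theorem 1 hold for every recording of $(X,Y)$, with*

$$M_g(h)=E_g\mathrm{Var}_g\{\zeta(Y,\langle X,g\rangle)\langle X,h\rangle\mid O\}.$$

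*The constants depend only on $R$, $m$, $\kappa$ and $\pi$.*

The kernel $\mathsf K$ in (2) may use the law of $X$, the density $\pi$ and the recording $\Pi$. If these are unknown, the lower bound remains valid, but the upper bound is not asserted. The kernel constructed below also does more than substitute reconstructed curves for true ones.

## 3. Some recording schemes

In this section the model is (1), with $\varepsilon\sim N(0,1)$ independent of a zero-mean $X$, and $R$ is fixed. Let $\phi_1,\phi_2,\dots$ be the real Fourier basis, ordered by frequency. For some $\alpha>1$, assume

$$\|h\|_T^2\asymp\sum_kk^{-\alpha}\langle h,\phi_k\rangle^2,\qquad\text{and put }\gamma=\alpha+2m. \tag{8}$$

The Fourier coefficients of $X$ may be correlated. By the min–max principle, $\mu_k\asymp k^{-\gamma}$.

### 3.1. Point measurements

Let the record consist of $Y$ and the pairs $(t_j,Z_j)$, $j\le J$, where $Z_j=X(t_j)+\varsigma_j$. The errors $\varsigma_j$ are independent $N(0,\sigma^2)$ variables, independent of $(X,\varepsilon)$, and $\sigma>0$ is fixed. The *regular grid* is $t_j=(2j-1)/(2J)$, as in [12]. In an *adaptive design*, $t_j$ may be any randomized function of the subject's response and earlier measurements.

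**Theorem 3.** (i) *Let $X$ be Gaussian and satisfy (8), and put*

$$J_n^*=\max\{n^{(\alpha+1/2)/(\gamma+1)},\,n^{\alpha/\gamma}\}.$$

*If $J/J_n^*\to\infty$, then $\Delta_n(R)\to0$ on the regular grid. If $\Delta_n(R)\to0$ for some sequence of adaptive designs, then $J/J_n^*\to\infty$.*

(ii) *Let $X=\sum_kk^{-\alpha/2}\xi_k\phi_k$, where the $\xi_k$ are independent symmetric signs. On the regular grid, $\Delta_n(R)\to0$ if and only if $J/n^{\alpha/\gamma}\to\infty$.*

Thus adaptive placement does not lower the Gaussian threshold. When $2m>\alpha$, two predictors with the same covariance have thresholds that differ by a power of $n$. Both thresholds exceed the order $n^{\alpha/(\gamma+1)}$ at which the minimax rate of [20] reaches its complete-data value.

### 3.2. Basis coefficients and bits

**Theorem 4.** *Let $X$ be Gaussian and satisfy (8). Let the record consist of $Y$ together with either*

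(a) *the inner products of $X$ with $B$ chosen functions in $L^2[0,1]$, or*

(b) *a string of $B$ bits computed from $(X,Y)$.*

*In each case, the recordings can be chosen so that $\Delta_n(R)\to0$ if and only if $B/n^{1/\gamma}\to\infty$. In case (a), the first $B$ Fourier functions suffice.*

For example, let $\alpha=m=2$. The threshold is $n^{5/14}$ noisy points for a Gaussian curve and $n^{1/3}$ for a curve with binary scores. For a Gaussian curve it is $n^{1/6}$ exact coefficients, and also $n^{1/6}$ bits.

Finally, the supremum over $g$ in (4) cannot be omitted. For Gaussian $X$, the scores $x_k=\langle X,e_k\rangle/\sqrt{\mu_k}$ are independent and standard normal. Record $Y$ and all the scores, but add an $N(0,v)$ error to $x_1$, where $v\le1$. Then $\psi_n(M_0)\le v$. At $g=Re_1/2$, however,

$$M_g(e_k/\sqrt{\mu_k})=\mathrm{Var}_g(\varepsilon\mid O)\asymp v,\qquad k\ge2,$$

so $\psi_n(M_g)\ge cv\,n^{1/(2\gamma+2)}$. A vanishing error in a single score can therefore destroy equivalence.

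## 4. Proofs

Throughout, $c$ and $C$ are positive constants that depend neither on $n$ nor on the recording. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms. Symmetric matrices are ordered as quadratic forms.

Put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$. Pinsker's inequality gives

$$\mathrm{TV}\{N(x,\Sigma_1),N(y,\Sigma_2)\}\le C(|x-y|+\|\Sigma_1-\Sigma_2\|_{HS})\quad\text{if }\Sigma_2\ge I/2. \tag{9}$$

Let $\mathcal G(A)$ be the experiment of observing $N(A\theta,A)$, with parameter $\theta$.

### 4.1. Proof of Theorem 1

We first solve the problem for Gaussian shifts. We then approximate the recorded experiment locally by a Gaussian shift, uniformly over recordings, and finally remove the localization.

For nonnegative quadratic forms $M,W$ and a positive definite form $G$, put

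$$\psi(M,W;G)^2=\sup\frac{\sum_jM(u_j)^2}{1+\sum_jW(u_j)},$$

where the supremum is over finite $G$-orthonormal families. For matrices, write $\psi(M,W)=\psi(M,W;I)$. Let $\mathbb H_K=\mathrm{span}(e_1,\dots,e_K)$, and let $\psi_{n,K}$ be defined as $\psi_n$ in (4), with the $h_j$ restricted to $\mathbb H_K$.

**Lemma 5.** (i) *Let $\lambda\ge1$. If $M'\le\lambda M$, $W\le\lambda W'$ and $G/\lambda\le G'\le\lambda G$, then $\psi(M',W';G')\le\lambda^3\psi(M,W;G)$.*

(ii) *Let $0\le V\le I$ be a matrix with eigenvalues $v_j$. In an orthonormal eigenbasis of $V$,*

$$\sum_{j,k}M_{jk}^2\min(v_j,v_k)\le\psi(M,W)^2\{1+\mathrm{tr}(VW)\}.$$

(iii) $\psi_{n,K}(M_g)\le\psi_n(M_g)\le2\psi_{n,K}(M_g)+2L^2\sqrt{n\mu_{K+1}}$.

**Proof.** (i) Fix the span of the family. The denominator is one plus the sum of the eigenvalues of $W$ relative to $G$ on that span. The largest possible numerator is the sum of the squared eigenvalues of $M$ relative to $G$. On passing to the primed forms, the min–max principle shows that the former eigenvalues decrease, and the latter increase, by a factor of at most $\lambda^2$.

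(ii) For an orthogonal projection $P$, diagonalizing $PMP$ gives

$$\|PMP\|_{HS}^2\le\psi(M,W)^2\{1+\mathrm{tr}(PW)\}.$$

Apply this to the projection onto the eigenvectors with $v_j>t$, and integrate over $0<t<1$.

(iii) The first inequality is clear. Let $(h_j)$ be $T$-orthonormal, and write $h_j=h_j'+h_j''$, where $h_j'$ is the projection onto $\mathbb H_K$. Then

$$M_g(h_j)\le2M_g(h_j')+2L^2\|h_j''\|_T^2,\qquad\sum_j\|h_j''\|_T^4\le\mu_{K+1}\sum_j\|h_j\|_{\mathbb H}^2.$$

In a $T$-orthonormal basis of $\mathbb H_K$, let $\beta_j$ represent $h_j'$ and let $M$ represent $M_g$. By Bessel's inequality, $V=\sum_j\beta_j\beta_j^\top\le I$. Since $v_jv_k\le\min(v_j,v_k)$, part (ii) gives

$$\sum_jM_g(h_j')^2\le\mathrm{tr}(MVMV)\le\psi_{n,K}(M_g)^2\Big(1+n^{-1}\sum_j\|h_j\|_{\mathbb H}^2\Big).$$

Minkowski's inequality completes the proof. □

In the next two lemmas, $M$ and $W$ are matrices with $0\le M\le I$ and $W>0$, and the constants are absolute.

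**Lemma 6.** *There is a matrix $\Lambda$ such that, for every $\theta$,*

$$\mathrm{TV}\{N(\Lambda(I-M)\theta,\Lambda\Lambda^\top),N(\theta,I)\}\le C\psi(M,W)\big(1+\sqrt{\theta^\top W\theta}\big).$$

**Proof.** We first show that any $M\ge0$ can be written as

$$M=A_1+A_2+A_3,\qquad A_1^\top=-A_1,\quad\|A_2\|_{HS}\le2\psi,\quad\|A_3W^{-1/2}\|\le2\psi, \tag{10}$$

where $\psi=\psi(M,W)$. The sums of this form make up a closed convex set. Its support function at $S$ is infinite unless $S$ is symmetric. By separation, it therefore suffices to prove

$$\mathrm{tr}(MS)\le2\psi(\|S\|_{HS}+\|SW^{1/2}\|_*) \tag{11}$$

for symmetric $S$. By continuity we may take $S$ invertible. Put

$$D=(W^{1/2}S^2W^{1/2})^{1/2},\qquad V_0=W^{-1/2}DW^{-1/2}/\mathrm{tr}D.$$

Then $\mathrm{tr}(V_0W)=1$ and $\mathrm{tr}(SV_0^{-1}S)=(\mathrm{tr}D)^2=\|SW^{1/2}\|_*^2$. Obtain $V$ from $V_0$ by truncating its eigenvalues at one. Then $\mathrm{tr}(VW)\le1$ and $V^{-1}\le I+V_0^{-1}$. In an eigenbasis of $V$,

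$$\sum_{j,k}\frac{S_{jk}^2}{\min(v_j,v_k)}\le2\,\mathrm{tr}(SV^{-1}S)\le2(\|S\|_{HS}^2+\|SW^{1/2}\|_*^2).$$

The Cauchy–Schwarz inequality and Lemma 5(ii) now give (11).

Next put $F=I-M/2$, $M'=MF^{-1}$, $W'=F^{-1}WF^{-1}$ and $x=F\theta$. Then

$$(I-M)\theta=(I-M'/2)x,\qquad\theta=(I+M'/2)x.$$

By a change of variables and Lemma 5(i),

$$\psi':=\psi(M',W')=\psi(MF,W;F^2)\le C\psi.$$

We may assume $\psi'\le1/2$, since the assertion is otherwise trivial. Apply (10) to $(M',W')$, and put $\Gamma=(A_1+A_2)/2$. As $u^\top(I-\Gamma)u\ge|u|^2/2$ for all $u$, we have $\|(I-\Gamma)^{-1}\|\le2$. The Cayley transform $\Lambda=(I-\Gamma)^{-1}(I+\Gamma)$ satisfies

$$\Lambda(I-M)\theta-\theta=-(I-\Gamma)^{-1}A_3x,$$

$$\Lambda\Lambda^\top-I=(I-\Gamma)^{-1}(A_2+A_2^\top)(I-\Gamma^\top)^{-1}.$$

The first expression has length at most $4\psi'\sqrt{\theta^\top W\theta}$. The second has Hilbert–Schmidt norm at most $16\psi'$. Now use (9). □

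The converse compares Bayes risks for recovering many signs, an idea also used in [1,17]. The bound for Bernoulli products in its last step is known [9]; we include a short proof.

**Lemma 7.** *Let $w_1\le w_2\le\cdots$ be the eigenvalues of $W$, and let $0<\rho\le1$. There is a finite set of parameters, each satisfying*

$$\theta^\top W\theta\le\rho^2,\qquad|\theta|^2\le\max_d\frac d{1+w_1+\dots+w_d},$$

*on which $\delta\{\mathcal G(2I-M),\mathcal G(2I)\}\ge c\min\{1,\rho\,\psi(M,W)\}$.*

**Proof.** Assume $\psi(M,W)>0$. Take a maximizing family $u_1,\dots,u_d$ that diagonalizes $M$ on its span, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For $j\le\lceil d/3\rceil$, choose successively a unit vector

$$z_j\in\mathrm{span}(u_1,\dots,u_{3j-2})$$

orthogonal to $z_i$, $Mz_i$ and $Wz_i$ for all $i<j$. This is possible because there are only $3j-3$ constraints. Then $m_j=z_j^\top Mz_j\ge\lambda_{3j-2}$, and so $\sum m_j^2\ge\frac13\sum\lambda_j^2$.

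Put $b^2=\rho^2/(1+\sum u_j^\top Wu_j)$. The parameters $\theta=b\sum_j\sigma_jz_j$, $\sigma_j=\pm1$, satisfy both constraints. In $\mathcal G(2I-M)$, the coordinates of the observation along the $z_j$ are sufficient and independent, with laws $N((2-m_j)b\sigma_j,2-m_j)$. Give the signs the uniform prior. The Bayes error probabilities for $\sigma_j$ in the two experiments are

$$p_j=\Phi(-b\sqrt{2-m_j}),\qquad p=\Phi(-b\sqrt2).$$

Since $b\le1$, we have $p_j-p\ge cbm_j$. We can thus choose a nonzero vector $v$ with

$$0\le v_j\le p_j-p,\qquad c\min\{1,\rho\psi(M,W)\}\le|v|\le1.$$

Suppose that a kernel maps $\mathcal G(2I-M)$ to within $\eta$ of $\mathcal G(2I)$. Estimate each $\sigma_j$ by the sign of the corresponding output coordinate. The law of the vector of error indicators is then within $\eta$ of $\bigotimes\mathrm{Ber}(p)$.

Given the input and the estimates, these indicators are independent, and each has probability at least the posterior Bayes error. The posterior Bayes errors are independent, with means $p_j$. Hence the error vector stochastically dominates $\bigotimes\mathrm{Ber}(p+v_j)$. The likelihood ratio of this law to $\bigotimes\mathrm{Ber}(p)$ is coordinatewise increasing. Considering the set on which it exceeds one gives

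$$\eta\ge\mathrm{TV}\Big\{\bigotimes\mathrm{Ber}(p+v_j),\bigotimes\mathrm{Ber}(p)\Big\}.$$

Evaluate the two characteristic functions at $a=v/|v|$. For $x\in[0,1]$, the factor $\chi_j(x)=1-x+xe^{ia_j}$ satisfies

$$1-a_j^2/4\le|\chi_j(x)|^2\le1,\qquad\frac d{dx}\arg\chi_j(x)=\frac{\sin a_j}{|\chi_j(x)|^2}.$$

Both characteristic functions therefore have modulus at least $\sqrt3/2$, and their arguments differ by an amount in $[\frac45|v|,\frac43|v|]$. Their distance is at least $c|v|$, and it is at most twice the total variation distance. □

We turn to the recorded model. Let $q_f$ be the density of $Q_f$ with respect to $Q_0$, and put $\tilde s_g(h)=E_g\{s_g(h)\mid O\}$. Part (i) below is a quantitative form of the preservation property in [11].

**Lemma 8.** *For every recording and all $f,g\in\mathbb B_R$,*

(i) $\big\|\sqrt{q_f/q_g}-1-\frac12\tilde s_g(f-g)\big\|_{L^2(Q_g)}\le C\|f-g\|_T^2$;

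(ii) $2\,\mathrm{TV}(Q_f,Q_g)\ge L^{-1}\|f-g\|_T-\sup_{g'\in\mathbb B_R}M_{g'}(f-g)^{1/2}$.

**Proof.** Put $h=f-g$ and $d=\|h\|_T$.

(i) Let $s=s_g(h)$, and let $\bar s$ be $s1\{|s|\le1/4\}$ centered under $P_g$. Then

$$|\bar s|\le1/2,\qquad\|\bar s\|_4\le Cd,\qquad\|s-\bar s\|_2\le4\|s\|_4^2\le Cd^2.$$

Since $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1/2$, (A2) gives $H\{P_f,(1+\bar s)P_g\}\le Cd^2$. Kernels contract $H$, so

$$H\{Q_f,(1+E_g[\bar s\mid O])Q_g\}\le Cd^2.$$

Expand the square root again, and use the fact that conditional expectation contracts $L^2$ and $L^4$ norms.

(ii) Take $\nu$ from (A3), and put $g_i=g+ih/N$ for $0\le i\le N$. For $x=p_{g_{i+1}}/p_{g_i}$,

$$\nu\le\min(1,x)P_{g_i},\qquad|\log x-2(\sqrt x-1)|\le\frac{(\sqrt x-1)^2}{\min(1,x)}.$$

With (A1) and (A2), these imply

$$\big\|\log(p_{g_{i+1}}/p_{g_i})-N^{-1}s_{g_i}(h)\big\|_{L^1(\nu)}\le CN^{-2}.$$

By (i), the same bound holds with $q$, $\tilde s$ and $\nu\Pi$ in place of $p$, $s$ and $\nu$. The joint measure $\nu\otimes\Pi$ is bounded by the law of $(U,O)$ under $g_i$, so

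$$\|s_{g_i}(h)-\tilde s_{g_i}(h)\|_{L^1(\nu\otimes\Pi)}\le M_{g_i}(h)^{1/2}.$$

Sum over $i$, let $N\to\infty$, and use (A3). This gives

$$\int|\log(q_f/q_g)|\,d(\nu\Pi)\ge L^{-1}d-\sup_{g'}M_{g'}(h)^{1/2}.$$

Finally, $\nu\Pi\le\min(Q_f,Q_g)$ and $\min(x,y)|\log(x/y)|\le|x-y|$. □

From now on $n$ is large; smaller values are covered by increasing $C$ in (5). Put

$$K=\lceil n^{5/14}\rceil,\qquad r=C_0n^{-3/8},\qquad\tau=n^{-3/28},\qquad\eta_n=n^{-1/28},$$

where $C_0$ will be a large constant depending on $R$ and $L$. If there are fewer than $K$ vectors $e_k$, let $K$ be their number and set $\mu_{K+1}=0$. By (A4),

$$Kr\le C,\qquad\sqrt{n\mu_{K+1}}+\sqrt{nK}\,r^2+\sqrt K\,(r+\tau^2)+\frac K{\tau\sqrt n}\le C\eta_n. \tag{12}$$

Fix $g\in\mathbb B_R$, and let $\mathbb U_g=\{f\in\mathbb B_R:\|f-g\|_T\le r\}$. Choose a basis $u_1,\dots,u_K$ of $\mathbb H_K$ that is orthonormal for the form $E_gs_g(h)^2$. Let $M$ and $W$ be the matrices of $M_g$ and $n^{-1}\|\cdot\|_{\mathbb H}^2$ in this basis. Then $0\le M\le I$, and (A1) and Lemma 5 give

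$$c\,\psi_n(M_g)-C\eta_n\le\psi(M,W)\le C\psi_n(M_g). \tag{13}$$

For $f\in\mathbb U_g$, write the projection of $f-g$ onto $\mathbb H_K$ as $n^{-1/2}\sum_k\theta_ku_k$. Then $|\theta|\le L\sqrt n\,r$ and $\theta^\top W\theta\le4R^2$.

We use the following result of Bonis [2, Theorem 1]. If $x_1,\dots,x_n$ are independent and identically distributed in $\mathbb R^K$, with mean zero, covariance $I$ and finite fourth moment, then the quadratic Wasserstein distance between $n^{-1/2}\sum x_i$ and $N(0,I)$ is at most

$$CK^{1/4}\big\|E(x_1x_1^\top|x_1|^2)\big\|_{HS}^{1/2}\,n^{-1/2}, \tag{14}$$

with $C$ absolute. If $E(u^\top x_1)^4\le C$ for all unit vectors $u$, the matrix in (14) has operator norm at most $CK$. The bound is then $CK/\sqrt n$.

**Lemma 9.** *There is a statistic $S$ of the $n$ records with the following properties. Let $\tau^2I\le A\le2I$ and $A\ge M$, and let $\xi\sim N(0,A)$ be independent of the records. Uniformly over $f\in\mathbb U_g$,*

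$$\mathrm{TV}\{\mathcal L_f(S+\xi),N((I-M)\theta,I-M+A)\}\le C\eta_n. \tag{15}$$

*Moreover, on $\mathbb U_g$, the Le Cam distance between $\mathcal F_n\otimes\mathcal G(A)$ and $\mathcal G(I-M+A)$ is at most $C\eta_n$.*

**Proof.** Under $Q_g$, the vector $z=(\tilde s_g(u_k))_{k\le K}$ has mean zero and covariance $I-M$. Also $\|u^\top z\|_4\le C$ for unit vectors $u$, and hence $E_g|z|^4\le CK^2$. It follows that

$$E_g[(u^\top z)^21\{|z|>1/r\}]\le r^2E_g[(u^\top z)^2|z|^2]\le CKr^2.$$

Let $\bar z$ be $z1\{|z|\le1/r\}$ centered under $Q_g$. Then $\|u^\top\bar z\|_4\le C$ and $\|u^\top(z-\bar z)\|_2\le C\sqrt K\,r$. Furthermore, by (12),

$$0\le I-M-\mathrm{Cov}_g(\bar z)\le2E_g[zz^\top1\{|z|>1/r\}]\le CrI.$$

Put $\beta=\theta/\sqrt n$, so that $|\beta^\top\bar z|\le2L$. Let $\bar Q_\theta$ have density proportional to $\exp(\beta^\top\bar z)$ with respect to $Q_g$. The normalizing constant is $1+O(r^2)$. The density is bounded by $C$, and for $t=1/2$ and $t=1$,

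$$(d\bar Q_\theta/dQ_g)^t=1+t\beta^\top\bar z+O\{(\beta^\top\bar z)^2+r^2\}. \tag{16}$$

Compare the case $t=1/2$ with Lemma 8(i). The part of $f-g$ outside $\mathbb H_K$ has $T$-norm at most $2R\sqrt{\mu_{K+1}}$, so

$$H(Q_f,\bar Q_\theta)\le C(\sqrt K\,r^2+\sqrt{\mu_{K+1}}).$$

By (12), we may replace $Q_f^n$ by $\bar Q_\theta^n$ at a cost of $C\eta_n$.

The case $t=1$ of (16) shows that, under $\bar Q_\theta$, the mean of $\bar z$ is within $Cr^2$ of $(I-M)\beta$. Its covariance is within $Cr$ of $I-M$ in operator norm, and its one-dimensional projections have bounded fourth moments.

Put $S=n^{-1/2}\sum_i\bar z(O_i)$. Write $\xi=n^{-1/2}\sum_{i=1}^n\xi_i+\tau\xi_0$, with independent $\xi_i\sim N(0,A-\tau^2I)$ and $\xi_0\sim N(0,I)$. The covariance of $\bar z(O_i)+\xi_i$ lies between $I/2$ and $4I$. By (14), $S+\xi-\tau\xi_0$ is within Wasserstein distance $CK/\sqrt n$ of the normal law with the same mean and covariance. Since

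$$\mathrm{TV}\{N(x,\tau^2I),N(y,\tau^2I)\}\le|x-y|/\tau,$$

adding $\tau\xi_0$ turns this into a total variation bound $CK/(\tau\sqrt n)$. By (9), correcting the mean and covariance costs $C(\sqrt n\,r^2+\sqrt K\,r)$. This proves (15).

For the last assertion, let $G\sim N(A\theta,A)$ be independent of the records. In the experiment $\bar Q_\theta^n\otimes N(A\theta,A)$, the likelihood ratio to $\theta=0$ is proportional to $\exp\{\theta^\top(S+G)\}$. Thus $S+G$ is sufficient. By the preceding argument, its law is within $C\eta_n$ of $N((I-M+A)\theta,I-M+A)$. □

Taking the identity recording shows that Lemma 9 also holds for $\mathcal E_n$, with $M=0$.

**Proof of Theorem 1.** *Lower bound.* Fix $g\in\mathbb B_{R/2}$, and apply Lemma 7 with $\rho=\min(1,R/2)$. By (A1) and (A4), $w_k\ge ck^3/n$. The parameters in that lemma therefore satisfy

$$|\theta|^2\le\max_d\frac d{1+cd^4/n}\le Cn^{1/4}.$$

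For large $C_0$, the corresponding points $f=g+n^{-1/2}\sum\theta_ku_k$ belong to $\mathbb U_g$.

Adjoining the same independent experiment to both sides cannot increase a deficiency. Lemma 9 with $A=I$ thus gives, on these points,

$$\delta\{\mathcal G(2I-M),\mathcal G(2I)\}\le\delta\{\mathcal F_n\otimes\mathcal G(I),\mathcal E_n\otimes\mathcal G(I)\}+C\eta_n\le\Delta_n(R)+C\eta_n.$$

Combine this with Lemma 7 and (13), and take the supremum over $g$.

*Local upper bound.* Fix $g\in\mathbb B_R$ and let $f\in\mathbb U_g$. Apply the following three steps.

1. By (15) with $A=M+\tau^2I$, together with (9) and (12), the records yield a vector whose law is within $C\eta_n$ of $N((I-M)\theta,I)$.
2. By Lemma 6 and (13), multiplication by $\Lambda$ turns this into $N(\theta,I)$ at a cost of $C\Psi_n(R)$.
3. Multiplication by $1+\tau^2$ gives an observation from $\mathcal G((1+\tau^2)I)$ at a cost of $C\sqrt K\tau^2$. Lemma 9 for the complete model, with $A=\tau^2I$, converts it into a complete sample.

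We obtain a kernel $\mathsf K_g$ such that

$$\sup_{f\in\mathbb U_g}\mathrm{TV}(Q_f^n\mathsf K_g,P_f^n)\le C\{\Psi_n(R)+\eta_n\}. \tag{17}$$

*A preliminary estimator.* We may assume $\Psi_n(R)\le c_0$ for a small constant $c_0$, since the upper bound is otherwise trivial. Let $f,g\in\mathbb B_R$ satisfy $\|f-g\|_T\ge n^{-1/2}$. Using a single direction in (4) gives

$$\sup_{g'\in\mathbb B_R}M_{g'}(f-g)\le c_0(1+4R^2)^{1/2}\|f-g\|_T^2.$$

For small $c_0$, Lemma 8(ii) then yields

$$\mathrm{TV}(Q_f,Q_g)\ge\|f-g\|_T/(4L). \tag{18}$$

In the other direction, (A1) and (A2) give $\mathrm{TV}(Q_f,Q_g)\le C\|f-g\|_T$ for all $f,g\in\mathbb B_R$.

An ellipsoid with squared semi-axes $O(k^{-3})$ has metric entropy $O(\epsilon^{-2/3})$ at scale $\epsilon$ [19, Chapter 5]. Hence $\mathbb B_R$ contains an $n^{-3/8}$-net $\mathcal N$ for $\|\cdot\|_T$ with $\log|\mathcal N|\le Cn^{1/4}$. The minimum distance estimator $\hat g\in\mathcal N$ of Yatracos [22] satisfies

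$$\mathrm{TV}(Q_{\hat g},Q_f)\le3\min_{g\in\mathcal N}\mathrm{TV}(Q_g,Q_f)+2\max_D|\hat Q(D)-Q_f(D)|;$$

see [7, Chapter 6]. Here $\hat Q$ is the empirical law, and $D$ ranges over the sets $\{q_g>q_{g'}\}$ with $g,g'\in\mathcal N$. By Hoeffding's inequality and (18), an estimator based on at least $n/3$ records obeys

$$\|\hat g-f\|_T\le C_1n^{-3/8}$$

with probability at least $1-1/n$. The constant $C_1$ does not depend on $C_0$, and we take $C_0\ge C_1$.

*Global upper bound.* We use the two-step splitting of Nussbaum [14]. Divide the sample into halves of sizes $n_1$ and $n_2$. Since $\Psi_n$ is nondecreasing in $n$, (17) applies to each half with the same order of error.

Compute $\hat g$ from the first half, and apply $\mathsf K_{\hat g}$ to the second. Conditioning on the first half shows that the resulting joint law is within $C\{\Psi_n(R)+\eta_n\}$ of $Q_f^{n_1}\otimes P_f^{n_2}$.

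Now pass a copy of the new second half through $\Pi$, compute an estimator from it, and apply the corresponding kernel to the first half. The same argument shows that the final law is within $C\{\Psi_n(R)+\eta_n\}$ of $P_f^n$. The construction is measurable because $\mathcal N$ is finite. This proves (5), and the last assertion of the theorem follows. □

### 4.2. Proof of Theorem 2

We verify (A1)–(A4) for each $R$.

The Fourier functions form an orthogonal basis of $\mathbb H$, and $\|\phi_k\|_{\mathbb H}\asymp k^m$. Ky Fan's maximum principle gives

$$k\mu_{2k}\le\sum_{j>k}\mu_j\le\sum_{j>k}\frac{\|\phi_j\|_T^2}{\|\phi_j\|_{\mathbb H}^2}\le Ck^{-2m}E\|X\|_{L^2}^2.$$

Also $\mu_1\le\kappa$. Thus $\mu_k\le Ck^{-2m-1}$, which implies (A4).

By Taylor's formula, Minkowski's inequality and (7),

$$\Big\|\sqrt{\pi(\cdot,u+v)}-\sqrt{\pi(\cdot,u)}\,\{1+\tfrac12v\zeta(\cdot,u)\}\Big\|_{L^2(dy)}\le Cv^2.$$

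Since every $\pi(\cdot,u)$ integrates to one, this also shows that $\int\zeta\pi\,dy=0$. Take $u=\langle X,g\rangle$, $v=\langle X,h\rangle$ and $s_g(h)=\zeta(Y,u)v$. Then (6) and (7) give (A2) and the upper bound in (A1).

By the Paley–Zygmund and Chebyshev inequalities, there is a constant $C$ such that the event

$$\mathcal A=\{|u|\le C,\ \tfrac12\|h\|_T\le|v|\le C\|h\|_T\}$$

has probability at least $c$. The function $u\mapsto\int\zeta^2\pi\,dy$ is positive, and it is lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on compact sets. Restricting the expectation to $\mathcal A$ proves the lower bound in (A1).

For (A3), let $h=f-g$, and let $\nu$ have density $\min_{0\le t\le1}\pi(y,u+tv)$ with respect to the product of the law of $X$ and $dy$. Then $\int|\log(p_f/p_g)|\,d\nu=E\{|v|\,\omega(u,v)\}$, where

$$\omega(u,v)=\int\Big|\int_0^1\zeta(y,u+tv)\,dt\Big|\min_{0\le t\le1}\pi(y,u+tv)\,dy.$$

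This function is also lower semicontinuous. It is positive for $v\ne0$ because the laws are distinct, and for $v=0$ by (7). As $\|h\|_T\le2R\sqrt\kappa$, it is bounded away from zero on $\mathcal A$. This proves (A3). □

### 4.3. Proofs of Theorems 3 and 4

The predictors in these theorems satisfy (6), so Theorem 2 applies. To prove equivalence it suffices to show that $\Psi_n(R)\to0$. Conversely, equivalence forces $\psi_n(M_0)\to0$.

We use coordinates $\beta_k=\beta_k(h)$ for which

$$\|h\|_T^2\asymp\sum_k\beta_k^2,\qquad\|h\|_{\mathbb H}^2\asymp\sum_kk^\gamma\beta_k^2.$$

Both $\beta_k=k^{-\alpha/2}\langle h,\phi_k\rangle$ and $\beta_k=\sqrt{\mu_k}\langle h,e_k\rangle_{\mathbb H}$ qualify. We use the first choice unless stated otherwise. By Lemma 5(i), replacing the two norms in (4) by these diagonal forms changes $\psi_n$ by at most a constant factor.

**Lemma 10.** *Let $O=(Y,Z)$, with $(X,Z)$ independent of $\varepsilon$. Let $\ell\ge1$ and $0<q\le\gamma$, and put $d_k=\min\{1,(k/\ell)^q\}$. Suppose that every $\langle X,h\rangle$ has a $Z$-measurable predictor whose error has squared $L^4$ norm at most $C\sum_kd_k\beta_k(h)^2$. Then*

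$$\Psi_n(R)^2\le\begin{cases}Cn^{(2q+1)/(\gamma+1)}\ell^{-2q},&2q\le\gamma,\\ Cn\ell^{-\gamma},&2q>\gamma.\end{cases}$$

**Proof.** Let $\hat u$ be the given predictor of $u=\langle X,g\rangle$. Since $q\le\gamma$, we have $\|u-\hat u\|_4^2\le C\ell^{-q}$ for $g\in\mathbb B_R$. Put $v=\langle X,h\rangle$ and $\hat v=E(v\mid Z)$. Predicting the score $\varepsilon v$ by $(Y-\hat u)\hat v$ gives

$$M_g(h)\le\|v-\hat v\|_2^2+\|u-\hat u\|_4^2\|v\|_4^2\le C\sum_kd_k\beta_k(h)^2,$$

where we used $\ell^{-q}\le d_k$.

For a family $(h_j)$ that is orthonormal in these coordinates, put $v_k=\sum_j\beta_k(h_j)^2\le1$. Jensen's inequality gives $\sum_jM_g(h_j)^2\le C\sum_kv_kd_k^2$. The denominator in (4) becomes $1+n^{-1}\sum_kv_kk^\gamma$. Hence, for any $D\ge0$,

$$\Psi_n(R)^2\le C\Big(\sum_{k\le D}d_k^2+n\sup_{k>D}d_k^2k^{-\gamma}\Big).$$

Take $D=n^{1/(\gamma+1)}$ in the first case and $D=0$ in the second. □

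We also use the elementary inequality

$$\Big\|\sum_kV_k\Big\|_4^2\le\sqrt3\sum_k\|V_k\|_4^2 \tag{19}$$

for independent centered random variables.

**Proof of Theorem 3.** *Sufficiency.* Let $J\ge2$ and $\ell=J^{1/\alpha}$. For $k\le\ell$, put $\hat X_k=J^{-1}\sum_jZ_j\phi_k(t_j)$. These $\phi_k$ have frequency below $J/2$, so they are orthonormal on the grid.

The error $\hat X_k-\langle X,\phi_k\rangle$ is the sum of an $N(0,\sigma^2/J)$ variable and an aliasing term. The normal variables are independent across $k$. If $\phi_k$ has frequency $i$, the aliasing term is a combination, with bounded weights, of the coefficients of $X$ of the same sine or cosine type at frequencies $sJ\pm i$, $s\ge1$. These sets of coefficients are disjoint for different $k$. By (8),

$$E\Big\{\sum_{k\le\ell}\langle h,\phi_k\rangle(\hat X_k-\langle X,\phi_k\rangle)\Big\}^2\le C(J^{-1}+J^{-\alpha})\sum_{k\le\ell}\langle h,\phi_k\rangle^2\le C\sum_{k\le\ell}(k/\ell)^\alpha\beta_k^2.$$

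The part of $\langle X,h\rangle$ with $k>\ell$ has squared $L^4$ norm at most $C\sum_{k>\ell}\beta_k^2$. In case (i) all errors are Gaussian, so Lemma 10 applies with $q=\alpha$. It gives $\Psi_n(R)\to0$ when $J/J_n^*\to\infty$.

In case (ii), the errors $\hat X_k-\langle X,\phi_k\rangle$, $k\le\ell$, are independent of one another and of $(\xi_k)_{k\le\ell}$. They are symmetric and sub-Gaussian with variance proxy $C/J$. Thus the variables $\xi_k-\mathrm{sign}(\hat X_k)$ are independent and centered, with fourth moments at most

$$16\exp(-cJk^{-\alpha})\le C(k/\ell)^{2\gamma}.$$

By (19), Lemma 10 applies with $q=\gamma$. It gives $\Psi_n(R)^2\le CnJ^{-\gamma/\alpha}$.

*Necessity.* At $g=0$ the response is independent of $X$, and

$$M_0(h)=E\{Y^2\,\mathrm{Var}(\langle X,h\rangle\mid O)\}. \tag{20}$$

In case (i), fix $k$. By (8), we can represent $X$ as $c_1k^{-\alpha/2}\xi\phi_k+X'$, where $c_1>0$ is a constant and $\xi\sim N(0,1)$ is independent of $X'$. For any adaptive design, the factors of the likelihood that describe the choice of the $t_j$ do not involve $\xi$. Given $(O,X')$, the variable $\xi$ is therefore normal with precision

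$$1+c_1^2\sigma^{-2}k^{-\alpha}\sum_j\phi_k(t_j)^2\le1+CJk^{-\alpha}.$$

Hence $M_0(k^{\alpha/2}\phi_k)\ge c\min(1,k^\alpha/J)$.

In (4), first use the directions $d<k\le2d$, with $d=\lceil n^{1/(\gamma+1)}\rceil$. This gives $\psi_n(M_0)\ge c\min(1,d^{\alpha+1/2}/J)$. Next use the single direction $k=\lceil n^{1/\gamma}\rceil$. This gives $\psi_n(M_0)\ge c\min(1,n^{\alpha/\gamma}/J)$. Together, the two bounds prove necessity in (i).

In case (ii), again take $k=\lceil n^{1/\gamma}\rceil$, and suppose that $J=O(n^{\alpha/\gamma})$ along a subsequence. Given the other signs, the two laws of the measurements for $\xi_k=\pm1$ are normal with covariance $\sigma^2I$. Their means are at most $2\sqrt{2J}\,k^{-\alpha/2}=O(1)$ apart. Thus $E\,\mathrm{Var}(\xi_k\mid Z_1,\dots,Z_J)\ge c$ along the subsequence. By (20), $\psi_n(M_0)$ does not tend to zero. □

**Proof of Theorem 4.** *Sufficiency.* For the first $B$ Fourier coefficients, Lemma 10 applies with $\ell=B$ and $q=\gamma$.

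For bits, use the coordinates $\beta_k=\sqrt{\mu_k}\langle h,e_k\rangle_{\mathbb H}$. Then $\langle X,h\rangle=\sum_k\beta_kx_k$, with the independent standard normal scores of Section 3.2. Divide $[-\sqrt N,\sqrt N]$ into $N$ equal cells. Rounding a standard normal variable to the nearest cell midpoint produces a centered error with squared $L^4$ norm at most $C/N$.

For an integer $\ell$, round each $x_k$, $k\le\ell$, with $N_k=\lceil(\ell/k)^\gamma\rceil$. The number of bits required is at most

$$1+\ell+\gamma\log_2(\ell^\ell/\ell!)\le C\ell.$$

We can therefore take $\ell\asymp B$. By (19), Lemma 10 applies with $q=\gamma$. In both cases, $\Psi_n(R)^2\le CnB^{-\gamma}$.

*Necessity.* Let $g=0$, $d=\max(2B,\lceil n^{1/\gamma}\rceil)$ and $x=(x_1,\dots,x_d)$. Given $Y$, the vector $x$ is standard normal. We claim that

$$E\{|x-E(x\mid O)|^2\mid Y\}\ge d/2.$$

In case (a), the covariance of $E(x\mid O)$ is bounded by $I$ and has rank at most $B$, so the left side is at least $d-B$. In case (b), the Gaussian distortion–rate bound [5, Chapter 10] shows that it is at least $d\,2^{-2B/d}$. Both bounds are at least $d/2$.

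By (20), $\sum_{k\le d}M_0(e_k/\sqrt{\mu_k})\ge d/2$. The Cauchy–Schwarz inequality then gives

$$\psi_n(M_0)^2\ge\frac{d/4}{1+Cd^{\gamma+1}/n}\ge cnd^{-\gamma}.$$

This tends to zero only if $B/n^{1/\gamma}\to\infty$. □
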